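\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Df}{\mathbb{D}_f}
\newcommand{\FPin}{\mathcal{F}_{\mathrm{Pin}}}
\newcommand{\Mst}{\mathcal{M}_{\mathrm{st}}}

\begin{document}

\title{A Short Proof of the Tan--Tomamichel--George Contraction Rates for Primitive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong data-processing inequality (SDPI) constants of the powers of a channel measure how quickly the associated Markov chain forgets its initial state. For a primitive channel in finite dimension, Tan, Tomamichel and George bounded the asymptotic rate of these constants, under a large class of quantum $f$-divergences, by the SDPI constant of any quantum $\chi^2$-divergence. They also gave a sufficient condition for equality. We give a short proof of their theorem. Data processing through two explicit channels shows that the divergence is comparable to a squared norm near the fixed point, and the rest is linear algebra. The same argument determines the rate. If the convex function $f$ is twice continuously differentiable and satisfies a Pinsker inequality, the rate is the square of the second largest eigenvalue modulus of the channel. The original assumptions on the third derivative of $f$ and on the local behavior of the divergence can both be dropped.
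\end{abstract}

\section{Introduction}
A noisy channel cannot increase the $f$-divergence between two probability distributions. Once a reference distribution is fixed, the largest fraction of the divergence that can survive the channel is called the \textit{strong data-processing inequality} (SDPI) constant \cite{AG}. For an ergodic Markov chain and its stationary distribution, the exponential decay rate of the $n$-step SDPI constant is a natural measure of the speed of convergence.

For quantum states, one function $f$ gives rise to several divergences, among them those of Petz \cite{HMPB}, Matsumoto \cite{Matsumoto}, and Hirche and Tomamichel (HT) \cite{HT}. Tan, Tomamichel and George \cite{TTG} treated all of them together. They bounded the contraction rate of a primitive channel $\cE$ by the SDPI constant of each quantum $\chi^2$-divergence of \cite{Temme}, and gave a condition under which the bound is attained. We give a short proof of their theorem in the following stronger form. Here $\mu(\cE)$ is the second largest eigenvalue modulus of $\cE$, and $\FPin$ consists of the normalized convex $C^2$ functions that satisfy a Pinsker inequality. The other terms are defined in the sections below.

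\begin{theorem}\label{thm:main}
Let $2\le\dim\cH<\infty$, let $\Df$ be a quantum $f$-divergence on $\cH$ with $f\in\FPin$, and let $g\in\Mst$. For every primitive channel $\cE$ on $\cH$ with fixed point $\pi>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\eta_{\Df}(\cE^{\circ n},\pi)^{1/n}=\mu(\cE)^2\le\eta_{\chi^2_g}(\cE,\pi).
\end{equation}
The inequality is an equality if $\cE$ satisfies $g$-detailed balance with respect to $\pi$.
\end{theorem}

Theorem~1 of \cite{TTG} is the comparison between the two outer terms of \eqref{eq:main}. It assumes in addition that $f$ is $C^3$ near $1$ and, for equality, that $\Df$ agrees to second order with a multiple of $\chi^2_g$. We need neither assumption.

In \cite{TTG}, the upper bound comes from the reverse Pinsker inequality of \cite{LBR}, which itself rests on \cite{Matsumoto,Binette}. This is combined with a third-order expansion of $f$ and a uniform convergence lemma, proved with quantum Doeblin coefficients and a quantum Wielandt bound. Tightness takes a separate argument, based on the local limit of $\Df$ and an eigenvalue formula for $\eta_{\chi^2_g}$. We use none of these tools. Since constant factors disappear under the $n$th root, it suffices to know $\Df$ near $\pi$ up to such factors. One measurement gives a lower estimate, and one preparation from a biased coin gives an upper estimate (Lemma~\ref{lem:quadratic}). Applying the first to the input of $\cE^{\circ n}$ and the second to its output bounds the rate from above. Exchanging their roles bounds it from below. Apart from the convergence $\cE^{\circ n}(\rho)\to\pi$ that characterizes primitivity, the proof uses only textbook calculus and linear algebra.

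Several of the ideas have earlier sources. Classical versions of the theorem are due to Makur and Zheng \cite{MZ}, who identified the rate with $\mu^2$ for reversible chains, and to George, Zheng and Bansal \cite{GZB}. Quantum upper bounds for the Petz and HT families appear in \cite{GZB} and \cite{GT}, respectively. Our upper bound keeps the outline of \cite{GZB,TTG}, with a Pinsker inequality at the input and a reverse one at the output. Two-sided comparisons with $\chi^2$ SDPI constants are known for the quantum relative entropy \cite{GR} and for classical R\'enyi divergences \cite{VEG}, and the Hilbert space view of $\chi^2$ contraction is found in \cite{LR,Temme}. The measurement is the usual way to lift a Pinsker inequality to quantum states, cf.~\cite[Cor.~62]{GZB}. The preparation is a reverse test in Matsumoto's sense \cite{Matsumoto}, and its two-point form is known in estimation theory as classical simulation \cite{MatsumotoMetric,KDD}. Our contribution is to observe that this crude test suffices for both halves of the theorem, and that it gives the exact rate without detailed balance.

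Section~\ref{sec:prelim} fixes notation, Sections~\ref{sec:upper} and~\ref{sec:tight} contain the whole proof, and Section~\ref{sec:app} specializes it to the three families above.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of \cite{TTG}. The Hilbert space $\cH$ has finite dimension $d\ge2$. States are density matrices on $\cH$, and channels are completely positive trace-preserving maps from the operators on $\cH$ to themselves. We write $\norm{\cdot}_1$ for the trace norm and $\cE^*$ for the adjoint of $\cE$ with respect to $\langle X,Y\rangle=\Tr[X^\dagger Y]$.

\begin{definition}
The class $\FPin$ consists of the convex, twice continuously differentiable functions $f:(0,\infty)\to[0,\infty)$ with $f(1)=f'(1)=0$ for which there is $C_f>0$ such that
\begin{equation}\label{eq:pinsker}
D_f(p\Vert q):=\sum_i q_i f(p_i/q_i)\ge C_f\norm{p-q}_1^2
\end{equation}
for all distributions $p$ and $q>0$ on $d$ points. Here $f(0):=f(0^+)$ may be infinite.
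\end{definition}

\begin{definition}\label{def:div}
A quantum $f$-divergence is a $[0,\infty]$-valued function $\Df$ on pairs of states with two properties.
\begin{enumerate}
\item (Data processing) $\Df(\Lambda(\rho)\Vert\Lambda(\sigma))\le\Df(\rho\Vert\sigma)$ for every channel $\Lambda$.
\item (Classical consistency) If $\rho$ and $\sigma>0$ are diagonal in a common orthonormal basis, with diagonals $p$ and $q$, then $\Df(\rho\Vert\sigma)=D_f(p\Vert q)$.
\end{enumerate}
\end{definition}

\begin{definition}
The SDPI constant of a channel $\cE$ at a state $\pi$, for a divergence $\mathbb{D}$, is
\begin{equation}\label{eq:sdpi}
\eta_{\mathbb{D}}(\cE,\pi)=\sup_{\rho:\ 0<\mathbb{D}(\rho\Vert\pi)<\infty}\frac{\mathbb{D}(\cE(\rho)\Vert\cE(\pi))}{\mathbb{D}(\rho\Vert\pi)}.
\end{equation}
\end{definition}

The quantum $\chi^2$-divergences are indexed by the set $\Mst$ of operator monotone decreasing functions $g:(0,\infty)\to(0,\infty)$ with $g(1)=1$ and $g(1/x)=xg(x)$. We will use only that $g$ is positive.

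\begin{definition}[\cite{Temme}]
For a state $\pi=\sum_i\pi_i|i\rangle\langle i|>0$, let $\Omega^g_\pi$ be the linear map that multiplies $|i\rangle\langle j|$ by $g(\pi_i/\pi_j)/\pi_j$. Then
\begin{equation}
\chi^2_g(\rho\Vert\pi)=\langle\rho-\pi,\Omega^g_\pi(\rho-\pi)\rangle.
\end{equation}
\end{definition}

From now on, fix $f\in\FPin$, a quantum $f$-divergence $\Df$, a function $g\in\Mst$ and a state $\pi>0$. Let $\cV$ be the real vector space of traceless Hermitian operators. Since $\Omega^g_\pi$ is positive definite,
\begin{equation}
\langle X,Y\rangle_g:=\operatorname{Re}\langle X,\Omega^g_\pi(Y)\rangle
\end{equation}
is an inner product on $\cV$. We write $\norm{\cdot}$ for its norm and for the induced operator norm, so that $\chi^2_g(\pi+X\Vert\pi)=\norm{X}^2$. Since $\pi>0$, we can fix $\delta>0$ such that
\begin{equation}\label{eq:ball}
\pi+X\text{ is a state for all }X\in\cV\text{ with }\norm{X}\le2\delta.
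\end{equation}

\section{Upper bound on the contraction rate}\label{sec:upper}
The following lemma is the only place where the properties of $\Df$ are used.

\begin{lemma}\label{lem:quadratic}
There are constants $a,b>0$ such that, for $X\in\cV$,
\begin{align}
\Df(\pi+X\Vert\pi)&\ge a\norm{X}^2&&\text{if $\pi+X$ is a state},\label{eq:low}\\
\Df(\pi+X\Vert\pi)&\le b\norm{X}^2&&\text{if }\norm{X}\le\delta.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:low}, apply the channel that erases the off-diagonal entries in an orthonormal eigenbasis of $X$. It maps $\pi+X$ and $\pi$ to diagonal states whose difference is still $X$. Definition~\ref{def:div} and \eqref{eq:pinsker} give $\Df(\pi+X\Vert\pi)\ge C_f\norm{X}_1^2$. This proves \eqref{eq:low}, as all norms on $\cV$ are equivalent.

For \eqref{eq:up}, write $X=tY$ with $Y\in\cV$, $\norm{Y}=2\delta$ and $0\le t\le\frac12$. By \eqref{eq:ball}, both $\pi+Y$ and $\pi-Y$ are states. Choosing between them with a fair coin prepares $\pi$, while a coin with probabilities $\frac{1\pm t}{2}$ prepares $\pi+X$. To realize the coin on $\cH$, take nonzero orthogonal projections with $P_++P_-=\mathds{1}$ and set
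\begin{equation*}
\omega_t=\sum_\pm\frac{1\pm t}{2}\,\frac{P_\pm}{\Tr P_\pm},\quad
\Lambda(\rho)=\sum_\pm\Tr[P_\pm\rho]\,(\pi\pm Y).
\end{equation*}
The channel $\Lambda$ maps the commuting states $\omega_t$ and $\omega_0$ to $\pi+X$ and $\pi$. Hence Definition~\ref{def:div} gives
\begin{equation}
\Df(\pi+X\Vert\pi)\le\Df(\omega_t\Vert\omega_0)=\frac{f(1+t)+f(1-t)}{2}.
\end{equation}
Let $K>0$ bound $f''$ on $[\frac12,\frac32]$. Since $f(1)=f'(1)=0$, the right-hand side is at most $Kt^2/2=K\norm{X}^2/(8\delta^2)$.
\end{proof}

\begin{definition}
A channel $\cE$ is primitive if some power of it maps every state to a full rank state. Equivalently \cite[Thm.~6.7]{Wolf}, \cite{SPWC}, it has a fixed state $\pi>0$ such that $\cE^{\circ n}(\rho)\to\pi$ for each state $\rho$.
\end{definition}

Let $\cE$ be primitive with fixed point $\pi$, and let $T:\cV\to\cV$ be its restriction to $\cV$. By linearity,
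\begin{equation}\label{eq:linear}
\cE^{\circ n}(\pi+X)=\pi+T^nX.
\end{equation}

\begin{prop}\label{prop:upper}
For all sufficiently large $n$,
\begin{equation}
\eta_{\Df}(\cE^{\circ n},\pi)\le\frac ba\,\norm{T^n}^2.
\end{equation}
\end{prop}

\begin{proof}
By primitivity, \eqref{eq:ball} and \eqref{eq:linear}, we have $T^nX\to0$ whenever $\norm{X}\le2\delta$. This ball contains a basis of $\cV$, so $\norm{T^n}\to0$. The set of states is bounded. Thus, once $n$ is large enough, every state $\pi+X$ satisfies $\norm{T^nX}\le\delta$. Applying \eqref{eq:up} to the output and \eqref{eq:low} to the input gives
\begin{align*}
\Df(\pi+T^nX\Vert\pi)&\le b\,\norm{T^n}^2\norm{X}^2\\
&\le\frac ba\,\norm{T^n}^2\,\Df(\pi+X\Vert\pi).\qedhere
\end{align*}
\end{proof}

\section{Tightness and the exact rate}\label{sec:tight}
Using the two estimates the other way around gives a matching lower bound.

\begin{prop}\label{prop:lower}
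For all $n\ge1$,
\begin{equation}
\eta_{\Df}(\cE^{\circ n},\pi)\ge\frac ab\,\norm{T^n}^2.
\end{equation}
\end{prop}

\begin{proof}
Choose $X\in\cV$ with $\norm{X}=\delta$ and $\norm{T^nX}=\delta\norm{T^n}$. By Lemma~\ref{lem:quadratic}, $0<\Df(\pi+X\Vert\pi)\le b\delta^2$, so the state $\pi+X$ is admissible in \eqref{eq:sdpi}. Its image $\pi+T^nX$ is a state, so \eqref{eq:low} gives $\Df(\pi+T^nX\Vert\pi)\ge a\delta^2\norm{T^n}^2$. Taking the ratio proves the claim.
\end{proof}

Detailed balance enters only when we compare the spectral radius of $T$ with its norm.

\begin{definition}[\cite{Temme}]
A channel $\cE$ satisfies $g$-detailed balance with respect to $\pi$ if $(\Omega^g_\pi)^{-1}\circ\cE^*=\cE\circ(\Omega^g_\pi)^{-1}$, that is, if
\begin{equation}\label{eq:db}
\cE^*\circ\Omega^g_\pi=\Omega^g_\pi\circ\cE.
\end{equation}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
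The space of operators on $\cH$ is the direct sum of the $\cE$-invariant subspaces $\mathbb{C}\pi$ and $\cV+i\cV$. The eigenvalues of $\cE$ are therefore $1$ and the complex eigenvalues of $T$. Since $T^n\to0$, the spectral radius of $T$ is $\mu(\cE)$. Gelfand's formula \cite[Cor.~5.6.14]{HJ} states that $\norm{T^n}^{1/n}$ converges to the spectral radius. By Propositions~\ref{prop:upper} and~\ref{prop:lower},
\begin{equation*}
\lim_{n\to\infty}\eta_{\Df}(\cE^{\circ n},\pi)^{1/n}=\lim_{n\to\infty}\norm{T^n}^{2/n}=\mu(\cE)^2\le\norm{T}^2.
\end{equation*}

For $\chi^2_g$ and $\rho=\pi+X$, the ratio in \eqref{eq:sdpi} is $\norm{TX}^2/\norm{X}^2$. It depends only on the direction of $X$, and every direction occurs by \eqref{eq:ball}. Hence $\eta_{\chi^2_g}(\cE,\pi)=\norm{T}^2$, which proves \eqref{eq:main}.

Finally, \eqref{eq:db} gives $\langle TX,Y\rangle_g=\langle X,TY\rangle_g$ for all $X,Y\in\cV$. The norm of a self-adjoint operator equals its spectral radius, so in this case $\norm{T}=\mu(\cE)$.
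\end{proof}

Without detailed balance, the inequality in \eqref{eq:main} can be strict for all $g$ at once. On two qubits, let $\cE(\rho)=\Tr_1[\rho]\otimes\mathds{1}/2$, where $\Tr_1$ discards the first qubit. Then $\cE^{\circ2}$ maps every state to $\pi=\mathds{1}/4$, so $\cE$ is primitive and $\mu(\cE)=0$. On the other hand, $\Omega^g_\pi$ is a multiple of the identity map, and $T(\mathds{1}\otimes Z)=Z\otimes\mathds{1}$ for the Pauli matrix $Z$. These two operators have the same norm, so $\eta_{\chi^2_g}(\cE,\pi)\ge1$.

\section{Application to the Petz, Matsumoto and HT Divergences}\label{sec:app}
To apply Theorem~\ref{thm:main} to a family of divergences, one only has to know that it satisfies Definition~\ref{def:div}. The HT $f$-divergence does so for every $f\in\FPin$ \cite{HT}. The Petz and Matsumoto $f$-divergences do so when $f$ is also operator convex \cite{HMPB,Matsumoto,HM}. This gives the following.

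\begin{corollary}
Let $f\in\FPin$, and let $\cE$ be a primitive channel with fixed point $\pi$. Let $\Df$ be the HT $f$-divergence or, if $f$ is operator convex, the Petz or the Matsumoto $f$-divergence. Then
\begin{equation}
\lim_{n\to\infty}\eta_{\Df}(\cE^{\circ n},\pi)^{1/n}=\mu(\cE)^2.
\end{equation}
This value equals $\eta_{\chi^2_g}(\cE,\pi)$ for every $g\in\Mst$ such that $\cE$ satisfies $g$-detailed balance with respect to $\pi$.
\end{corollary}

In \cite[Thm.~10]{TTG}, equality for each family requires detailed balance for the particular $g$ that describes the family to second order. The corollary shows that the three families have the same asymptotic rate, and that detailed balance for any one $g$ gives equality for all of them.

\end{document}
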